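# Bias of the kernel test of normality in high dimension, and a bandwidth that removes it

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the maximum mean discrepancy test of normality, with a Gaussian kernel and estimated parameters, is unbiased in high dimension when it is calibrated exactly. Its asymptotic power is derived for covariances without a dominant eigenvalue. The sample size may grow arbitrarily slowly, or as any power of the effective dimension. Estimation adds a signed kurtosis term to the squared discrepancy, and the power therefore tends to zero inside an explicit ellipse in the skewness–kurtosis plane. For example, with a standard bandwidth the uniform distribution on the $d$-dimensional cube is accepted as normal with probability tending to one whenever $\lim n/d<30$. The least limiting power is found in closed form. The signed term vanishes at exactly one bandwidth, and this leads to a data-driven test that has exact level and is asymptotically unbiased.

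## 1 Introduction

Given $Y_1,\dots,Y_n\overset{i.i.d.}{\sim}P$ on $\mathbb R^d$, consider the hypothesis that $P$ is normal with unspecified mean and covariance. A test of level $\alpha$ is unbiased if its power is never below $\alpha$. The classical omnibus tests are surveyed in [4]. Among them is the BHEP test, whose limiting null spectrum is analysed in [3], and for which Tenreiro [15] found by simulation that a common smoothing parameter does badly against short tails. These tests invert the sample covariance and need $n>d$. For larger $d$ there are tests based on fourth moments [10], nearest neighbours [2] and radial concentration [1].

Kellner and Celisse [11] proposed an omnibus test that needs no inverse. It uses the maximum mean discrepancy (MMD) between the sample and the fitted normal distribution. Makigusa and Naito [14] obtained its limit distributions under fixed and local alternatives in a fixed space. In their simulation with $d=300$, the power against uniform coordinates stayed below the level for two of three bandwidths.

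Fixed-dimensional theory does not explain this observation, nor does it say whether a better critical value would cure it. The high-dimensional theory of kernel tests [6, 17] does not apply either. It concerns two-sample U-statistics, whose mean is the nonnegative squared discrepancy.

We therefore ask when the exactly calibrated MMD test is asymptotically unbiased. We show that it responds to the squared discrepancy plus a term that is linear in a radial kurtosis. With the bandwidth normalized as $\theta=\sigma\,\mathbb E\|Y_1-Y_2\|^2$, the coefficient of this term is asymptotically proportional to $\theta^3(4-\theta)e^{-\theta}$. For fixed $\theta\ne4$, the test is asymptotically unbiased if and only if $n$ is of larger order than the $3/2$ power of the effective dimension. An explicit $\theta$ close to 4 removes the bias without this condition.

Expanding a kernel matrix around equidistant points goes back to El Karoui [5] and is the basis of [17]. The additional difficulty here is the conditional distribution of the statistic given the sample covariance. We handle it by transferring moment bounds from matrices of bounded rank.

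Section 2 defines the test, and Section 3 gives the asymptotic results. Section 4 gives the data-driven bandwidth and a comparison with the simulation in [14]. Section 5 concludes, and the proofs are collected in Section 6.

## 2 Setting and the exact MMD test

Let $P$ have mean $m_0$ and covariance $\Sigma_0\neq0$, and let $k(x,y)=\exp(-\sigma\|x-y\|^2)$. In terms of characteristic functions, the squared MMD between $P$ and $N=N(m_0,\Sigma_0)$ is
$$
\Delta^2=\mathbb E_t|\varphi_P(t)-\varphi_N(t)|^2,\qquad t\sim N(0,2\sigma I_d). \tag{1}
$$
Let $\widehat m$ and $\widehat\Sigma$ be the sample mean and covariance, with divisor $n$. Replacing $P$ by the empirical distribution gives $\widehat\Delta^2$. The statistic $T=n\widehat\Delta^2$ of [11, 14] is
$$
T=\frac1n\sum_{i,j}k(Y_i,Y_j)-2|I+2\sigma\widehat\Sigma|^{-1/2}\sum_i e^{-\sigma(Y_i-\widehat m)^T(I+2\sigma\widehat\Sigma)^{-1}(Y_i-\widehat m)}+n|I+4\sigma\widehat\Sigma|^{-1/2}. \tag{2}
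$$

Let $Q$ be Haar distributed on the orthogonal $n\times n$ matrices with $Q\mathbf 1=\mathbf 1$. Multiplying the $n\times d$ data matrix on the left by $Q$ preserves $(\widehat m,\widehat\Sigma)$. Under normality, it produces a draw from the conditional distribution of the data given $(\widehat m,\widehat\Sigma)$. Write $T^*$ for the statistic of the rotated data, and $\mathbb P^*,\mathbb E^*$ for probability and expectation over $Q$.

The *exact MMD test* rejects when $\mathbb P^*(T^*\ge T)\le\alpha$. We denote its power by $\pi_n$. It is a rotation test [12], and it has level $\alpha$ for all $n$ and $d$, also when $\sigma$ is a function of $\widehat\Sigma$.

This calibration is essentially forced. Since $(\widehat m,\widehat\Sigma)$ is complete and sufficient, a test $T>c(\widehat m,\widehat\Sigma)$ that has size $\alpha$ under every normal distribution must have conditional size $\alpha$ [13, Section 4.3].

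## 3 Asymptotics

### 3.1 Preliminaries

Limits are taken as $n\to\infty$, and $d$, $P$ and $\sigma$ may depend on $n$. Put
$$
\theta=2\sigma\operatorname{tr}\Sigma_0,\qquad r=\frac{(\operatorname{tr}\Sigma_0)^2}{\operatorname{tr}\Sigma_0^2},\qquad \kappa=\frac{V[\|Y_1-m_0\|^2]}{\operatorname{tr}\Sigma_0^2}-2,
$$
$$
A_{ij}=\frac{(Y_i-m_0)^T(Y_j-m_0)}{\operatorname{tr}\Sigma_0}-1_{\{i=j\}} .
$$
We call $r$ the effective dimension and $\kappa$ the radial kurtosis. For i.i.d. coordinates, $r=d$ and $\kappa$ is their excess kurtosis. We use the following conditions.

**(A1)** For each $p$ there is a constant $C_p$, not depending on $n$, such that $\|q\|_{L^p(P)}\le C_p\|q\|_{L^2(N)}$ for all polynomials $q$ of degree at most two.

**(A2)** For each fixed $s$, every subsequential limit in distribution of $(\sqrt r A_{ij})_{1\le i\le j\le s}$ has independent normal components, possibly degenerate.

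**(A3)** We have $n\le r^{c_0}$ for a fixed integer $c_0$, and $\theta$ stays in a compact subset of $(0,\infty)$. The test uses either $\sigma$ or a function $\widehat\sigma$ of $\widehat\Sigma$ with $\widehat\sigma/\sigma=1+O_p((nr)^{-1/2})$.

No upper bound on $d$ or $r$ is imposed. The first two conditions hold in the usual independent component model.

**Proposition 1.** Let $Y_1=m_0+\Omega X$, where the entries of $X$ are independent and standardized, and their moments of each order are uniformly bounded. If
$$
\|\Sigma_0\|_{\rm op}^2=o(\operatorname{tr}\Sigma_0^2), \tag{3}
$$
then (A1) and (A2) hold.

### 3.2 Asymptotic power

Define
$$
b_n(\theta)=\frac{n\theta^2}{4}\left\{e^{-\theta}-\Big(1+\frac\theta n\Big)^{-(n+7)/2}\exp\Big(-\frac{\theta(n-1)}{2(n+\theta)}\Big)\right\}.
$$
This is a smooth function of $(1/n,\theta)$, including at $1/n=0$, and
$$
b_n(\theta)=\tfrac3{16}\,\theta^3(4-\theta)e^{-\theta}+O(1/n). \tag{4}
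$$
The expansion is locally uniform and may be differentiated in $\theta$. With $b_n=b_n(\theta)$, put
$$
\gamma_n=n\Delta^2+\frac{b_n\kappa}{r},\qquad
\tau_n(x)^2=\frac{\theta^6e^{-2\theta}}{r^3}\Big\{\frac13+\frac{(2+x)^2}{8}\Big\}+\frac{2b_n^2(2+x)^2}{nr^2}.
$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.** Assume (A1)–(A3) and
$$
n\Delta^2=O(|\gamma_n|+\tau_n(0)). \tag{5}
$$
Then, for every $\alpha\in(0,1)$,
$$
\pi_n=\Phi\left(\frac{\gamma_n-z_\alpha\tau_n(0)}{\tau_n(\kappa)}\right)+o(1).
$$

Condition (5) fails only if, along a subsequence, the two terms of $\gamma_n$ are much larger than $\tau_n(0)$ and cancel to leading order.

**Corollary 1.** Let the coordinates of $Y_1$ be i.i.d. with a fixed distribution that has all moments, skewness $\beta$ and excess kurtosis $\kappa$. Let $\theta$ be fixed, let the bandwidth be as in (A3), and let $n/d\to y\in[0,\infty)$. Put
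$$
\Lambda=\frac3{16}(4-\theta)\kappa+y\Big(\frac{\theta}{64}\kappa^2+\frac5{12}\beta^2\Big).
$$
Then $\pi_n\to1$ if $\Lambda>0$, and $\pi_n\to0$ if $\Lambda<0$.

**Remark 1.** For $y>0$ and $\theta\ne4$, the set $\{\Lambda<0\}$ is the interior of an ellipse through the normal point $(\beta,\kappa)=(0,0)$. It lies on the short-tailed side if $\theta<4$ and on the long-tailed side if $\theta>4$. For $y=0$ it is a half-plane. Since $\alpha$ is arbitrary, the $p$-value tends to one on this set.

**Remark 2.** Take $\widehat\sigma^{-1}$ to be the mean squared distance between observations, which is the mean version of the median heuristic. Then $\theta=1$ (see Section 4.1). For the uniform distribution on a cube, $\beta=0$ and $\kappa=-6/5$, so $\Lambda=9(y-30)/400$. The limiting power jumps from zero to one at $n=30d$.

### 3.3 Least favourable alternatives

Alternatives that approach normality keep the test biased well beyond $n\asymp r$.

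**Theorem 2.** Assume (3) and (A3), with $\theta\ne4$ fixed and $n/r^{3/2}\to c\in[0,\infty]$. Over all sequences $P$ with covariance $\Sigma_0$ that satisfy (A1) and (A2),
$$
\min_P\ \liminf_{n\to\infty}\pi_n=\Phi\left(-z_\alpha-\frac9{16}\sqrt{\frac65}\,\frac{(4-\theta)^2}{\theta c}\right).
$$
The right side is read as $0$ for $c=0$ and as $\alpha$ for $c=\infty$. The minimum is attained by distributions with independent symmetric principal components.

### 3.4 An asymptotically unbiased bandwidth

The function $b_n$ has a unique positive zero $\theta_n$, and $\theta_n=4+O(1/n)$ (see Section 6.5). At $\theta_n$ the signed term disappears, but a negative $\kappa$ can still lower the power by reducing $\tau_n(\kappa)$. A small shift of the bandwidth compensates for this.

**Theorem 3.** Assume (A1)–(A3), with $\alpha\le1/2$ and
$$
\theta=\theta_n+\sqrt{32/15}\;z_\alpha\, r^{-1/2}. \tag{6}
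$$
Then
$$
\pi_n\ \ge\ \Phi\left(\frac{n\Delta^2}{\tau_n(\kappa)}-z_\alpha\right)-o(1)\ \ge\ \alpha-o(1).
$$
Moreover, $\pi_n\to1$ if and only if $nr^{3/2}\Delta^2\to\infty$.

**Remark 3.** For i.i.d. coordinates with fixed $(\beta,\kappa)\ne(0,0)$, Lemma 5 gives $\Delta^2\asymp d^{-2}$. The test with bandwidth (6) is then consistent exactly when $n/\sqrt d\to\infty$. For comparison, when the first two moments agree, the two-sample MMD test with a bandwidth of the same order has trivial power for $n=o(d^{3/2})$ [17, Corollary 3].

## 4 Practical aspects

### 4.1 Practical form of the bandwidth

The mean squared distance between observations is $\widehat s=2n\operatorname{tr}\widehat\Sigma/(n-1)$. Define $\widehat\varepsilon\ge0$ by
$$
\widehat\varepsilon^{\,2}=\frac{\operatorname{tr}\widehat\Sigma^2}{(\operatorname{tr}\widehat\Sigma)^2}-\frac1{n-1}.
$$

**Proposition 2.** Under (A1) and (A2), the bandwidth condition in (A3) holds for $\widehat\sigma=\theta/\widehat s$. With $\theta$ as in (6), it also holds for
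$$
\widehat\sigma=\big(\theta_n+\sqrt{32/15}\;z_\alpha\widehat\varepsilon\,\big)/\widehat s. \tag{7}
$$

Thus the test with bandwidth (7) involves no unknown quantity, has level $\alpha$ in every finite sample, and satisfies Theorem 3.

### 4.2 Comparison with a published simulation

The simulation in [14] takes its critical value from the distribution of $T$ under $N(0,I_d)$, so it uses the true covariance. Our expansion covers this calibration too.

**Proposition 3.** In the setting of Corollary 1, let $\sigma$ be nonrandom, $y>0$ and $\kappa>-2$. The test that rejects when $T$ exceeds its upper $\alpha$-quantile under $N(m_0,\Sigma_0)$ has limiting power
$$
\Phi\left(\frac{\sqrt{2y}\,\Lambda-z_\alpha}{\sqrt{1+\kappa/2}}\right). \tag{8}
$$

The table shows (8) for $d=300$, $y=n/d$ and $\alpha=0.05$. The simulated powers from Table 4 of [14] are in parentheses.

| Coordinates | $\sigma$ | $\theta$ | $n=200$ | $n=300$ | $n=400$ | $n=500$ |
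|---|---|---|---|---|---|---|
| Uniform | $d^{-3/4}$ | 8.32 | .275 (.206) | .497 (.420) | .711 (.596) | .866 (.794) |
| Uniform | $d^{-7/8}$ | 4.08 | .007 (.004) | .009 (.009) | .013 (.014) | .018 (.015) |
| Uniform | $d^{-1}$ | 2 | .000 (0) | .000 (0) | .000 (.001) | .000 (.001) |
| Exponential | $d^{-3/4}$ | 8.32 | .118 (.144) | .590 (.581) | .983 (.956) | 1.000 (.998) |
| Exponential | $d^{-7/8}$ | 4.08 | .742 (.675) | .972 (.931) | 1.000 (.995) | 1.000 (1) |
| Exponential | $d^{-1}$ | 2 | .940 (.901) | .997 (.988) | 1.000 (1) | 1.000 (1) |

The formula has no fitted constant and is within 0.12 of all 24 entries. It also separates two causes of low power:

- In the second row $\Lambda>0$. The failure is due to the calibration, and the exact test is consistent.
- In the third row $\Lambda<0$, and the exact test has limiting power zero. The same holds for exponential coordinates with $\theta=8.32$ and $y=2/3$.

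## 5 Conclusion

In high dimension the MMD test of normality measures $n\Delta^2+b_n\kappa/r$, and the second term can dominate with either sign. Exact calibration does not remove the resulting bias, but the bandwidth (7) does. We have not treated the boundary of the ellipse, covariances with a dominant eigenvalue, or sample sizes that grow faster than every power of $r$.

## 6 Proof

By translation and scaling we take $m_0=0$ and $\operatorname{tr}\Sigma_0=1$, so that $\sigma=\theta/2$. Put
$$
\varepsilon=r^{-1/2},\qquad \tau=\tau_n(0),\qquad \widehat\theta=2\widehat\sigma,\qquad M=2c_0+8 .
$$
Then $n\varepsilon^M\le\varepsilon^8$, $\varepsilon^3=O(\tau)$ and $\widehat\theta-\theta=O_p(\varepsilon/\sqrt n)$. The symbols $O_2$ and $o_2$ denote bounds in $L^2$.

Condition (A1), applied once for $i=j$ and twice for $i\ne j$, gives $\|A_{ij}\|_p\le C_p\varepsilon$. This also holds when one or both points are drawn from $N$. Hence $\kappa$ is bounded, $\tau_n(\kappa)=O(\tau)$, and all moments converge in (A2). In particular,
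$$
\operatorname{tr}\Sigma_0^4=\mathbb E[A_{12}A_{23}A_{34}A_{41}]=o(\varepsilon^4).
$$
So (3) holds, and $N$ satisfies (A1) and (A2) by Proposition 1. Since $\varepsilon^2\le\|\Sigma_0\|_{\rm op}=o(\varepsilon)$, we also have $\varepsilon\to0$.

### 6.1 Lemmas for the theorems

Let $H=I-\mathbf 1\mathbf 1^T/n$, and let $\mathcal V$ be the space of symmetric matrices $W=(w_{ij})$ with $W\mathbf 1=0$. The Gram matrix of the centred data is $H+W$ with $W=HAH$. Rotation replaces $W$ by $W^*=QWQ^T$.

Write $\langle\cdot\rangle$ for the average over all displayed sample indices, and put
$$
p_j=\operatorname{tr}(W/n)^j,\qquad K=\langle w_{ii}^2\rangle-p_1^2-2p_2 .
$$
The $p_j$ are invariant under rotation.

For a multigraph $\Gamma$, with loops allowed, let $\Gamma(W)$ be the average of $\prod_{uv\in\Gamma}w_{i_ui_v}$ over all maps $u\mapsto i_u$ from its vertices to $\{1,\dots,n\}$. A *graph polynomial of degree $k$* is a linear combination of such averages, over a fixed finite set of graphs with $k$ edges.

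**Lemma 1.** For $W\in\mathcal V$ with $H+W\succeq0$,
$$
T=\Psi+b_nK+\sum_{k=3}^{M-1}\big(ne^{-\theta}\theta^kD_k+G_k\big)+R,\qquad \Psi=a_0+a_1p_1+a_2p_1^2+a_3p_2 . \tag{9}
$$
Here $D_k$ and $G_k$ are graph polynomials of degree $k$. The coefficients of $D_k$ are numerical constants, and
$$
D_3=\tfrac16\langle w_{ij}^3\rangle+\tfrac14\langle w_{ii}w_{ij}w_{jj}\rangle. \tag{10}
$$
The coefficients of $\Psi$ and $G_k$ are smooth functions of $(1/n,\theta)\in[0,1]\times[0,\infty)$, and $a_1=\frac12\theta^3e^{-\theta}+O(1/n)$. Uniformly for bounded $\theta$,
$$
|R|\le Cn\sum_{l\in\{M,2M\}}\big(\langle|w_{ij}|^l\rangle+\langle|w_{ii}|^l\rangle\big).
$$

The combination (10) also appears in Henze's limit of the BHEP statistic under extreme smoothing [9].

**Lemma 2.** Let $\mathcal B=\{B\in\mathcal V:B\succeq0,\ p_1(B)\le1\}$.

(a) Let $g$ be a homogeneous polynomial of degree $k\le n-1$ on $\mathcal V$. Then
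$$
\mathbb E^*g(W^*)=\sum_\lambda c_\lambda\prod_lp_{\lambda_l}(W),\qquad |c_\lambda|\le C_k\sup_{B\in\mathcal B}|\mathbb E^*g(B^*)|,
$$
where $\lambda$ ranges over the partitions of $k$.

(b) The entries of $B^*$ and the variables $\sqrt nK(B^*)$ and $nD_k(B^*)$ are bounded in every $L^p(\mathbb P^*)$, uniformly in $n\ge2$ and $B\in\mathcal B$.

**Lemma 3.** Assume (A1) and (A2).

(a) We have $p_1=O_2(\varepsilon/\sqrt n)$, and $p_j=\operatorname{tr}\Sigma_0^j+O_2(\varepsilon^j/\sqrt n)$ for $j\ge2$.

(b) Assume also (A3), and evaluate $T$ and $\Psi$ at the bandwidth used by the test. Then
$$
T-\Psi=\gamma_n+Z_n+o_p(\tau+n\Delta^2),
$$
where $Z_n/\tau\xrightarrow{\mathcal D}N(0,s^2)$ along any subsequence on which $\tau_n(\kappa)/\tau\to s$.

**Lemma 4.** Assume (A1) and (A2), and let $\theta$ be nonrandom and bounded. There is a centred function $\psi$ with $\mathbb E\psi(Y_1)^2=o(\varepsilon^3)\Delta^2$ such that, for a sample from $P$ of any size $n'$,
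$$
T=\sum_{i=1}^{n'}\{\Delta^2+\psi(Y_i)\}+O_2(1),
$$
uniformly in $n'$ and $\theta$.

**Lemma 5.** Let $\theta$ stay in a compact subset of $(0,\infty)$.

(a) Under (A1) and (A2), $\Delta\ge\frac18\theta^2e^{-\theta/2}|\kappa|\varepsilon^2-o(\varepsilon^3)$.

(b) Let $F$ be a fixed standardized distribution with all moments, and with skewness and excess kurtosis $(\beta_F,\kappa_F)\ne(0,0)$. Assume (3), and let the standardized principal components of $Y_1$ be i.i.d. with distribution $(1-\eta)N(0,1)+\eta F$. Then $\kappa=\eta\kappa_F$ and, uniformly in $\eta\in(0,1]$,
$$
\Delta^2\sim\eta^2\theta^3e^{-\theta}\Big(\frac5{12}\beta_F^2\operatorname{tr}\Sigma_0^3+\frac\theta{64}\kappa_F^2\varepsilon^4\Big).
$$

### 6.2 Proof of Theorem 1

We first show that the conditional distribution of $(T^*-\Psi)/\tau$ tends to $N(0,1)$ in probability.

Put $\varrho=|p_1|+p_2^{1/2}$. Then $|p_j|\le\varrho^j$ for all $j$, and $\|\varrho\|_p=O(\varepsilon)$ for all $p$. Apply Lemma 2(a) to even powers of the polynomials in Lemma 2(b). This shows that $w_{ij}^*$ and $nD_k(W^*)$ have $L^p(\mathbb P^*)$ norms at most $C\varrho$ and $C\varrho^k$, respectively. Hölder's inequality then bounds $K$, $G_k$ and $R$ at $W^*$, and (9) gives
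$$
T^*-\Psi=S(W^*)+o_p(\varepsilon^3),\qquad S=b_nK+ne^{-\theta}\theta^3D_3+G_3. \tag{11}
$$
Here $S$ is evaluated at the nonrandom $\theta$, since replacing $\widehat\theta$ by $\theta$ costs only $O_p(\varepsilon^3/\sqrt n)$.

Expand $S^j$ binomially into its quadratic and cubic parts. The term containing $(b_nK)^a$ is homogeneous of degree $2a+3(j-a)$. By Lemma 2(b), its rotation mean on $\mathcal B$ is $O((|b_n|/\sqrt n)^a)$. Since $|b_n|\varepsilon^2/\sqrt n+\varepsilon^3=O(\tau)$, Lemma 2(a) gives
$$
\mathbb E^*\{S(W^*)/\tau\}^j=\mathcal P_{n,j}\big(p_1/\varepsilon,\ p_2/\varepsilon^2,\ \dots,\ p_{3j}/\varepsilon^{3j}\big). \tag{12}
$$
The polynomial $\mathcal P_{n,j}$ has bounded degree and bounded coefficients, and it depends only on $(n,j,\theta,\varepsilon)$.

By Lemma 3(a) and (3), the argument in (12) tends to $(0,1,0,\dots,0)$ in probability, and it is bounded in every $L^p$. Thus (12) equals $\mathcal P_{n,j}(0,1,0,\dots,0)+o_2(1)$. This constant is the same under $P$ and under $N$.

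We identify the constant by sampling from $N$. In that case $W^*$ has the same distribution as $W$, and $\Delta=\kappa=0$. So (11) and Lemma 3(b) give $S(W^*)/\tau\xrightarrow{\mathcal D}N(0,1)$. All its moments are bounded by (12), so $\mathcal P_{n,j}(0,1,0,\dots,0)$ tends to the $j$th standard normal moment.

Under $P$, all the conditional moments (12) therefore converge in probability to the normal moments. By the method of moments and (11),
$$
\mathbb P^*(T^*\ge T)=1-\Phi\big((T-\Psi)/\tau\big)+o_p(1). \tag{13}
$$

Now pass to a subsequence on which $\gamma_n/\tau$ converges in $[-\infty,\infty]$ and $\tau_n(\kappa)/\tau\to s$. If $\gamma_n/\tau\to\pm\infty$, then (5) and Lemma 3(b) give $(T-\Psi)/\tau\to\pm\infty$ in probability, and the claim follows from (13).

Otherwise (5) gives $n\Delta^2=O(\tau)$, and hence $b_n\kappa\varepsilon^2=O(\tau)$. From the definition of $\tau_n$,
$$
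\tau\le C\tau_n(\kappa)+C|b_n\kappa|\varepsilon^2/\sqrt n=C\tau_n(\kappa)+o(\tau).
$$
So $s>0$, and the claim follows from Lemma 3(b) and (13). ∎

### 6.3 Proof of Corollary 1

Here $r=d$ and $\operatorname{tr}\Sigma_0^3=d^{-2}$. Suppose $\Lambda\ne0$. By (4) and Lemma 5(b) with $\eta=1$,
$$
d\gamma_n\to\theta^3e^{-\theta}\Lambda,\qquad dn\Delta^2=O(1),\qquad d\tau\to0.
$$
Hence (5) holds, and $\gamma_n/\tau$ tends to infinity with the sign of $\Lambda$. Theorem 1 gives the result. ∎

### 6.4 Proof of Theorem 2

Put $\omega=8e^{\theta/2}|b_n|/\theta^2$. By (4), $\omega^2/4\to\frac9{16}\theta^2(4-\theta)^2e^{-\theta}$.

Suppose first that $c>0$. Then $\tau\sim\sqrt{5/6}\,\theta^3e^{-\theta}\varepsilon^3$ and $1/n=O(\tau)$. Lemma 5(a) gives
$$
\gamma_n\ge n\Delta^2-\omega\Delta-o(\tau)\ge\max\Big\{-\frac{\omega^2}{4n},\ \frac{n\Delta^2}2-\frac{\omega^2}{2n}\Big\}-o(\tau).
$$
The second bound implies (5). The first implies
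$$
\liminf\frac{\gamma_n}\tau\ge-\frac9{16}\sqrt{\frac65}\,\frac{(4-\theta)^2}{\theta c}. \tag{14}
$$
Along a subsequence with $\gamma_n/\tau\to\infty$, the power tends to one. Along one with $\gamma_n/\tau$ bounded, we have $b_n\kappa\varepsilon^2=O(\varepsilon^3)$, so $\kappa\to0$ and $\tau_n(\kappa)\sim\tau$. Theorem 1 now gives the lower bound.

For attainment, use the distributions of Lemma 5(b), with $F$ symmetric and $(4-\theta)\kappa_F<0$. They satisfy (A1) and (A2) by Proposition 1. Choose $\eta$ so that
$$
\tfrac18\theta^2e^{-\theta/2}\eta|\kappa_F|\varepsilon^2=\omega/(2n).
$$
This is possible for large $n$, because it makes $\eta\asymp r/n\to0$. Then $\gamma_n\sim-\omega^2/(4n)$, and (14) is attained.

If $c=0$, use the same $F$ and $\eta=\eta_0\min(1,r/n)$. For a small enough constant $\eta_0$, Lemma 5(b) gives $n\Delta^2\le|b_n\kappa|\varepsilon^2/2$. Thus (5) holds and $-\gamma_n\asymp\min(\varepsilon^2,1/n)$. Since $n\varepsilon^3\to0$, this is of larger order than $\tau\asymp\varepsilon^3+\varepsilon^2/\sqrt n$. Hence $\pi_n\to0$. ∎

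### 6.5 Proof of Theorem 3

For $\theta>0$, the sign of $b_n(\theta)$ is that of
$$
\frac{n+7}2\log\Big(1+\frac\theta n\Big)+\frac{\theta(n-1)}{2(n+\theta)}-\theta .
$$
This function is strictly concave, vanishes at zero with slope $3/n$, and tends to $-\infty$. It therefore has exactly one positive zero $\theta_n$, and (4) gives $\theta_n=4+O(1/n)$.

Put $u=\theta^3e^{-\theta}\varepsilon^3$ and $g(x)=\{1/3+(2+x)^2/8\}^{1/2}$. The function $g$ is convex, and $g'(0)=\sqrt{3/40}=\frac3{16}\sqrt{32/15}$. At the bandwidth (6), the differentiated form of (4) gives
$$
b_n\varepsilon^2=-z_\alpha g'(0)u+o(u).
$$
Consequently $\tau\sim ug(0)$, $\tau_n(\kappa)\sim ug(\kappa)$, and (5) holds. By Theorem 1,
$$
\pi_n=\Phi\left(\frac{n\Delta^2}{\tau_n(\kappa)}-z_\alpha\frac{g(0)+g'(0)\kappa}{g(\kappa)}\right)+o(1).
$$
The last fraction is bounded, and it is at most one by convexity. Both assertions follow. ∎

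### 6.6 Proof of Lemma 1

Put $\rho=n/(n+\theta)$ and $\rho'=n/(n+2\theta)$. With $G=\theta(H+W)$, the $i$th exponent in the middle term of (2) is $-\frac12[G(I+G/n)^{-1}]_{ii}$. Also
$$
G(I+G/n)^{-1}=\theta\rho H+\theta\rho^2W(I+\theta\rho W/n)^{-1}.
$$
The nonzero eigenvalues of $\theta\widehat\Sigma$ and $G/n$ agree. Hence
$$
T=1-e^{-\theta}+n\big(e^{-\theta}F_1-2c_2F_2+c_3F_3\big), \tag{15}
$$
where $c_2=\rho^{(n-1)/2}e^{-\theta\rho(n-1)/(2n)}$, $c_3=\rho'^{(n-1)/2}$, and
$$
\begin{aligned}
F_1&=\big\langle\exp\{\theta(w_{ij}-\tfrac12w_{ii}-\tfrac12w_{jj})\}\big\rangle,\\
F_2&=|I+\theta\rho W/n|^{-1/2}\big\langle\exp\{-\tfrac12\theta\rho^2[W(I+\theta\rho W/n)^{-1}]_{ii}\}\big\rangle,\\
F_3&=|I+2\theta\rho'W/n|^{-1/2}.
\end{aligned}
$$

*The Taylor terms.* Expand the bracket in (15) in powers of $W$. The term of degree $k$ is a graph polynomial whose coefficients are smooth in $(1/n,\theta)$. At $1/n=0$ we have $\rho=\rho'=1$ and $c_2=c_3=e^{-\theta}$. Define $\theta^kD_k$ as the term of degree $k$ in $F_1-2F_2+F_3$ when $\rho=\rho'=1$. The term of degree $k$ in $T$ is then $ne^{-\theta}\theta^kD_k+G_k$, where $G_k$ has smooth coefficients.

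With $v=K+2p_2$, the terms up to degree two are
$$
\begin{aligned}
F_1&:\quad 1-\theta p_1+\theta^2\big(\tfrac12p_1^2+\tfrac12p_2+\tfrac14v\big),\\
F_2&:\quad 1-\tfrac12\theta\rho(1+\rho)p_1+\theta^2\rho^2\big(\tfrac18(1+\rho)^2p_1^2+\tfrac14(1+2\rho)p_2+\tfrac18\rho^2v\big),\\
F_3&:\quad 1-\theta\rho'p_1+\theta^2\rho'^2\big(\tfrac12p_1^2+p_2\big).
\end{aligned}
$$
Thus $D_0=D_1=D_2=0$, and the coefficient of $K$ in $T$ is $n\theta^2(e^{-\theta}-c_2\rho^4)/4=b_n$. Formula (4) and the value of $a_1$ follow from
$$
e^\theta c_2=1+\frac{\theta+3\theta^2/4}n+O(n^{-2}),\qquad e^\theta c_3=1+\frac{\theta+\theta^2}n+O(n^{-2}).
$$

Suppose next that $W$ is itself the Gram matrix of centred points $x_1,\dots,x_n$. For $\rho=\rho'=1$, the quantity $F_1-2F_2+F_3$ is then $\widehat\Delta^2$ for these points. Let $t\sim N(0,I)$, let $\mu_a$ be the $a$th standard normal moment, and put
$$
\zeta_a(t)=\langle(t^Tx_i)^a\rangle-\mu_a\langle(t^Tx_i)^2\rangle^{a/2}.
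$$
Expanding (1) in powers of $\sqrt\theta$ gives the first identity below, and the second is a direct calculation:
$$
D_k=\sum_{a+b=2k,\ a,b\ge3}\frac{\mathrm i^{\,a-b}}{a!\,b!}\,\mathbb E_t[\zeta_a\zeta_b],\qquad K=\tfrac13\mathbb E_t\zeta_4. \tag{16}
$$
Since $\mathbb E_t(t^Tx)^3(t^Ty)^3=6(x^Ty)^3+9\|x\|^2\|y\|^2x^Ty$, this proves (10) for $W\succeq0$. Being a polynomial identity, (10) holds on all of $\mathcal V$.

*The remainder.* Replace $W$ by $uW$ with $0\le u\le1$. The matrix $H+uW$ remains positive semidefinite. Hence, apart from a constant, $T/n$ is a combination of three averages of functions $e^{\phi(u)}$ with $\phi\le0$.

In the first average, $\phi$ is affine with slope $\theta(w_{ij}-\frac12w_{ii}-\frac12w_{jj})$. In the other two, $\phi$ is a constant plus fixed multiples of $\log|L_u|$ and $n(L_u)_{ii}$, where
$$
L_u=\{I+c(H+uW)/n\}^{-1},\qquad c\in\{\theta,2\theta\}.
$$
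These matrices commute with $W$ and have norm at most one. They satisfy
$$
L_u^{(j)}=j!(-c/n)^jL_u^{j+1}W^j,\qquad L_u=L_0-cuL_0L_uW/n,\qquad L_0W=\frac n{n+c}W .
$$
Let $q_i=(W^2)_{ii}/n$. The last two identities give $|\phi'|\le C(|p_1|+p_2+|w_{ii}|+q_i)$. For $j\ge2$, the bound $\|W/n\|_{\rm op}\le p_2^{1/2}$ gives
$$
|\phi^{(j)}|\le C\big(p_2^{j/2}+p_2^{(j-2)/2}q_i\big).
$$
With $\xi_i=|p_1|+p_2^{1/2}+|w_{ii}|+q_i^{1/2}$, the $M$th derivative of $e^\phi$ is therefore at most $C(\xi_i^M+\xi_i^{2M})$ in absolute value. Taylor's theorem and Jensen's inequality give the bound on $R$. ∎

### 6.7 Proof of Lemma 2

(a) The function $\mathbb E^*g(W^*)$ is a symmetric homogeneous polynomial in the $n-1$ eigenvalues of $W/n$ on $\mathbf 1^\perp$. It therefore has an expansion in products of power sums.

Restrict this expansion to matrices in $\mathcal B$ of rank at most $k$. The products of power sums of total degree $k$ are linearly independent on the simplex $\{x\in[0,\infty)^k:\sum x_l\le1\}$. Their span is a finite-dimensional space that does not depend on $n$. Equivalence of norms on this space gives the bound on $c_\lambda$.

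(b) Write $B$ as the Gram matrix of centred points $x_i$, and put $s(t)^2=\langle(t^Tx_i)^2\rangle$. Since $p_1(B)\le1$, each moment of $s(t)$ is uniformly bounded.

For fixed $t$, the rotated vector $Q(t^Tx_i)_i$ has the distribution of $s(t)U$, where $U$ is uniform on $\{u\perp\mathbf 1:\|u\|^2=n\}$. We may write $U_i=(X_i-\bar X)/S_X$ for a standard normal sample $X$, whose sample standard deviation $S_X$ is independent of $U$. By this independence,
$$
\|S_X^a\|_p\,\big\|\langle U_i^a\rangle-\mu_a\big\|_p=\big\|\langle(X_i-\bar X)^a\rangle-\mu_aS_X^a\big\|_p=O(n^{-1/2}).
$$
The factor $\|S_X^a\|_p$ is bounded away from zero. In the same way, $\|U_i\|_p\le C_p$.

After rotation we thus have $\|\zeta_a(t)\|_p\le Cs(t)^a/\sqrt n$, and (16) gives the bounds for $K$ and $D_k$. The diagonal entries of $B^*$ are the $t$-means of the squared rotated projections, so they are bounded in $L^p$. Finally, $|B^*_{ij}|\le(B^*_{ii}+B^*_{jj})/2$. ∎

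### 6.8 Proof of Lemma 3

*Step 1: Hoeffding decompositions.* We have $w_{ij}=A_{ij}-A_{i\cdot}-A_{\cdot j}+A_{\cdot\cdot}$, where a dot denotes an average. A graph polynomial in $W$ is therefore a graph polynomial in $A$, and the conversion does not depend on $n$. Each edge is either kept or has one or both ends moved to new vertices of degree one.

For a graph $\Gamma$ with $k$ edges, let $\phi=\prod_{uv\in\Gamma}A_{uv}$, and let $U_\Gamma$ be the U-statistic with kernel $\phi$. Sort the index maps by which vertices they identify. This shows that $n\{\Gamma(A)-U_\Gamma\}$ is a linear combination, with bounded coefficients, of U-statistics of graphs with $k$ edges. The Hoeffding decomposition then gives
$$
\Gamma(A)=\mathbb E\phi+\frac1n\sum_i\ell_\Gamma(Y_i)+O_2(\varepsilon^k/n). \tag{17}
$$
Here $\ell_\Gamma$ is centred, is $O_2(\varepsilon^k)$, and does not depend on the sample size.

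If $\Gamma$ has a vertex of degree one, then $\mathbb E\phi=0$. A cycle of length $j\ge2$ has $\mathbb E\phi=\operatorname{tr}\Sigma_0^j$, and a single loop has mean zero. This proves (a).

*Step 2: the projections.* For a set $I$ of vertices, write $\phi=\phi_I\phi'$, where $\phi_I$ collects the edges with both ends in $I$. The second moment of $\mathbb E[\phi'\mid Y_I]$ is $\mathbb E[\phi'\phi'']$, where $\phi''$ is a copy of $\phi'$ with new vertices outside $I$. The factors $\phi'$ and $\phi''$ involve disjoint entries of $A$.

By (A2), $\mathbb E[\phi'\mid Y_I]-\mathbb E\phi'=o_2(\varepsilon^{k'})$, where $k'$ is the number of edges of $\phi'$. By interpolation the same holds in every $L^p$. Hence, in every $L^p$,
$$
\mathbb E[\phi\mid Y_I]=\phi_I\,\mathbb E\phi'+o(\varepsilon^k). \tag{18}
$$
Also $\mathbb E\phi'=o(\varepsilon^{k'})$ unless every edge of $\phi'$ has even multiplicity.

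For $K$, the constants in (17) add up to exactly $\mathbb EA_{11}^2-2\varepsilon^2=\kappa\varepsilon^2$. By (18), only the double loop has a nonnegligible linear term. Thus
$$
K=\kappa\varepsilon^2+\frac1n\sum_i(A_{ii}^2-\mathbb EA_{11}^2)+o_2(\varepsilon^2/\sqrt n). \tag{19}
$$

Every graph with three edges has $\mathbb E\phi=o(\varepsilon^3)$, and so $U_\Gamma=o_2(\varepsilon^3)$. Hence $G_3=o_2(\varepsilon^3)$, and in $nD_3$ each $\Gamma(A)$ may be replaced by $U_\Gamma$ at a cost of $o_2(\varepsilon^3)$.

By (18), a pair $I$ contributes to the second Hoeffding projection only if $\phi'$ is empty or is one edge taken twice. In $\langle w_{ij}^3\rangle$, this leaves the triple edge and the graphs with exactly one moved edge. The coefficients of the latter add up to $3(-1-1+1)=-3$. In $\langle w_{ii}w_{ij}w_{jj}\rangle$, it leaves only the graph with no moved edge.

Write $\bar D_k$ and $\ell_k$ for the constant and the linear term that (17) assigns to $D_k$. We obtain
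$$
nD_3=\sum_i\{\bar D_3+\ell_3(Y_i)\}+\frac1n\sum_{i\ne j}h(Y_i,Y_j)+o_2(\varepsilon^3), \tag{20}
$$
where $h$ is symmetric and degenerate. In every $L^p$,
$$
h(Y_1,Y_2)=\tfrac16(A_{12}^3-3\varepsilon^2A_{12})+\tfrac14A_{11}A_{12}A_{22}+o(\varepsilon^3), \tag{21}
$$
because (18) shows that centring this polynomial in each argument changes it by $o(\varepsilon^3)$.

*Step 3: the constant and linear terms.* Let $\theta$ be nonrandom, and put
$$
g=e^{-\theta}\sum_{k=3}^{M-1}\theta^k(\bar D_k+\ell_k).
$$
The bounds in (9) and (17) hold for every sample size. Apply them to an auxiliary sample from the same $P$, of size $n'=\lceil\varepsilon^{-M}\rceil$. For that sample, $T=\sum_{i\le n'}g(Y_i)+O_2(1)$.

Comparison with Lemma 4 shows that $f=g-\Delta^2-\psi$ satisfies $\sum_{i\le n'}f(Y_i)=O_2(1)$. Hence
$$
|\mathbb Ef(Y_1)|\le C\varepsilon^M,\qquad V[f(Y_1)]\le C\varepsilon^M. \tag{22}
$$
For the original sample this gives $\sum_{i\le n}f(Y_i)=O_2(\varepsilon^4)$. Lemma 4 also gives
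$$
\sum_{i\le n}\psi(Y_i)=o_2\big(\sqrt{n\Delta^2\varepsilon^3}\big)=o_2(\tau+n\Delta^2).
$$
Now combine (9), (19), (20), and (17) for $k\ge4$. This yields the expansion in (b), with
$$
Z_n=\frac{b_n}n\sum_i(A_{ii}^2-\mathbb EA_{11}^2)+\frac{e^{-\theta}\theta^3}n\sum_{i\ne j}h(Y_i,Y_j).
$$

*Step 4: the limit of $Z_n$.* We follow the martingale argument of Hall [8]. Write
$$
\frac{Z_n}\tau=\sum_j\Big\{\frac{a(Y_j)}{\sqrt n}+\frac2n\sum_{i<j}\tilde h(Y_i,Y_j)\Big\},
$$
where $a$ and $\tilde h$ are bounded in $L^4$. The fourth moments of these martingale differences add up to $O(1/n)$.

Let $\tilde h_2(x,y)=\mathbb E[\tilde h(x,Y_1)\tilde h(Y_1,y)]$. Its squared $L^2$ norm is the mean of the product of $\tilde h$ around a four-cycle. The polynomial in (21) is odd in $A_{12}$, so (A2) gives $\|\tilde h_2\|_2\to0$. It follows that
$$
\big\|\mathbb E[\tilde h(\cdot,Y_1)a(Y_1)]\big\|_2\le\|\tilde h_2\|_2^{1/2}\|a\|_2\to0 .
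$$
The sum of the conditional variances is therefore $\mathbb Ea^2+2\mathbb E\tilde h^2+o_2(1)$. By (A2),
$$
V[A_{11}^2]=\{2(2+\kappa)^2+o(1)\}\varepsilon^4,\qquad \mathbb Eh^2=\Big\{\frac16+\frac{(2+\kappa)^2}{16}+o(1)\Big\}\varepsilon^6 .
$$
So this sum is $\tau_n(\kappa)^2/\tau^2+o_p(1)$, and the martingale central limit theorem applies.

*Step 5: a random bandwidth.* Put $\chi(\theta)=e^{-\theta}\sum_{k=3}^{M-1}\theta^k\bar D_k$. By (9) and (17), replacing $\theta$ by $\widehat\theta$ changes $T-\Psi$ by
$$
n\{\chi(\widehat\theta)-\chi(\theta)\}+o_p(\varepsilon^3).
$$
By (22), $\chi=\Delta^2+O(\varepsilon^M)\ge-C\varepsilon^M$, locally uniformly in $\theta$. Also $\chi'$ and $\chi''$ are $O(\varepsilon^3)$. Apply the lower bound at the point $\theta-\chi'(\theta)/(C'\varepsilon^3)$, with $C'$ a large constant. Taylor's theorem gives
$$
\chi'(\theta)^2\le C\varepsilon^3(\Delta^2+\varepsilon^M).
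$$
Since $\widehat\theta-\theta=O_p(\varepsilon/\sqrt n)$, we get $n\{\chi(\widehat\theta)-\chi(\theta)\}=O_p(\varepsilon)(n\Delta^2+\varepsilon^3)$. This is absorbed in the error term. ∎

### 6.9 Proof of Lemma 4

Let $t\sim N(0,\theta I)$, $v=t^T\Sigma_0t$ and $\delta(t)=\varphi_P(t)-\varphi_N(t)$. The Fourier form of the linearization in [11, 14] is
$$
f_t(y)=e^{\mathrm it^Ty}-e^{-v/2}\big\{1+\mathrm it^Ty-\tfrac12((t^Ty)^2-v)\big\},\qquad \mathbb Ef_t(Y_1)=\delta(t).
$$
The function $(a,b)\mapsto e^{\mathrm ia-b/2}$ has bounded second derivatives on $b\ge0$. So the empirical characteristic function minus the fitted normal one equals $\langle f_t(Y_i)\rangle+R_t$, where
$$
|R_t|\le C\{(t^T\widehat m)^2+(t^T\widehat\Sigma t-v)^2\}.
$$
By (A1), $\|R_t\|_4\le C(1+v)^2/n'$ and $\|\langle f_t(Y_i)\rangle-\delta(t)\|_4\le C(1+v)/\sqrt{n'}$. Take squared moduli and integrate over $t$, noting that the moments of $v$ are bounded. This gives the expansion with
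$$
\psi(y)=2\operatorname{Re}\mathbb E_t\big[\overline{\delta(t)}\{f_t(y)-\delta(t)\}\big].
$$

It remains to bound the variance of $\psi$. Let $\Pi$ be the projection in $L^2(N)$ onto the polynomials of degree at most two, and let $\nu=P+N$. By (A1), the operator $J=I-\Pi$ is uniformly bounded from $L^2(\nu)$ to $L^2(P)$. The Hermite expansion gives $f_t=Je^{\mathrm it^T\cdot}$.

Regard $k$ as an integral operator on $L^2(\nu)$. Since $k(x,y)=\mathbb E_te^{\mathrm it^T(x-y)}$, the map $u\mapsto\mathbb E_t[u(t)f_t]$ has squared norm $\|JkJ^\dagger\|_{\rm op}$, where $J^\dagger$ is the adjoint. Hence
$$
\mathbb E\psi^2\le4\Delta^2\|JkJ^\dagger\|_{\rm op}.
$$

Write $k=e^{-\theta}\exp\{\theta(w-a_x/2-a_y/2)\}$, with $w=x^Ty$ and $a_x=\|x\|^2-1$. The exponent in braces is at most $\theta$, so the remainder after the cubic Taylor polynomial is $O(\varepsilon^4)$ in $L^2(\nu\otimes\nu)$.

Apart from $w^3$ and $a_xwa_y$, every monomial of that polynomial has degree at most two in $x$ or in $y$. It is therefore annihilated by $J$ on one side. Hence
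$$
\|JkJ^\dagger\|_{\rm op}\le C\|k_3\|_{{\rm op},\nu}+O(\varepsilon^4),\qquad k_3=\tfrac16w^3+\tfrac14a_xwa_y .
$$
The kernel $k_3$ is positive semidefinite. Its operator norm is that of the second moment matrix of its feature map, so $\|k_3\|_{{\rm op},\nu}\le\|k_3\|_{{\rm op},P}+\|k_3\|_{{\rm op},N}$. The fourth power of either term is at most the mean of the product of $k_3$ around a four-cycle. By (A2) this is $o(\varepsilon^{12})$. ∎

### 6.10 Proof of Lemma 5

(a) By (1),
$$
\Delta\ge|\mathbb E_t\delta(t)|=e^{-\theta/2}\big|\mathbb E_Pe^{-\theta A_{11}/2}-\mathbb E_Ne^{-\theta A_{11}/2}\big|.
$$
Expand the exponential to third order, using $A_{11}\ge-1$ for the remainder. The first moments vanish, and the second moments differ by $\kappa\varepsilon^2$. Both third moments are $o(\varepsilon^3)$, and the remainder is $O(\varepsilon^4)$.

(b) The formula for $\kappa$ follows from independence. Let $\lambda_a$ be the eigenvalues of $\Sigma_0$, and put $s_a=\sqrt{\lambda_a}\,t_a$ in its eigenbasis.

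Fix a small $s_0>0$. The event $\max_a|s_a|>s_0$ has probability $O(\varepsilon^p)$ for every $p$. Since $|\delta(t)|\le C\eta\sum|s_a|^3$, its contribution is negligible. On the complement, taking logarithms of the factors gives $\varphi_P(t)=\exp(-\frac12\sum s_a^2+\eta\Xi)$, where
$$
\Xi=-\frac{\mathrm i\beta_F}6\sum s_a^3+\frac{\kappa_F}{24}\sum s_a^4+O\Big(\sum|s_a|^5\Big).
$$
The exponents of $\varphi_P$ and $\varphi_N$ have nonpositive real parts, so
$$
\delta(t)=\eta e^{-\sum s_a^2/2}\,\Xi+O(\eta^2|\Xi|^2).
$$
By (3), the following hold in every $L^p$:
$$
\sum s_a^2=\theta+o(1),\qquad \sum s_a^4=3\theta^2\varepsilon^2+o(\varepsilon^2),\qquad \sum|s_a|^5=o(\varepsilon^2).
$$
The sum $\sum s_a^3$ has second moment $15\theta^3\operatorname{tr}\Sigma_0^3$ and $L^p$ norm $O((\operatorname{tr}\Sigma_0^3)^{1/2})$. Since $\varepsilon^4\le\operatorname{tr}\Sigma_0^3\to0$, substitution into (1) gives the result. ∎

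### 6.11 Proof of Proposition 1

Condition (A1) follows from Whittle's moment inequalities for linear and quadratic forms in independent variables [16].

A fixed linear combination of the $A_{ij}/\varepsilon$ has the form $X^TBX-\operatorname{tr}B$, where $X$ now stacks $s$ independent vectors. Here $\|B\|_F=O(1)$, and $\operatorname{tr}B^4\to0$ by (3). Let $L$ be the strictly lower triangular part of $B$. The form is the sum of the martingale differences
$$
B_{aa}(X_a^2-1)+2X_a(LX)_a,
$$
whose fourth moments add up to at most $C\sum_a\{(B^2)_{aa}\}^2\le C\operatorname{tr}B^4$.

The sum of their conditional variances is a constant plus
$$
4\sum_aB_{aa}\mathbb E[X_a^3](LX)_a+4\|LX\|^2 .
$$
Its variance is at most $C\{\|L\|_{\rm op}^2+\operatorname{tr}(L^TL)^2\}$. Triangular truncation is bounded in the Schatten 4-norm [7], so $\|L\|_{\rm op}^4\le\operatorname{tr}(L^TL)^2\le C\operatorname{tr}B^4\to0$.

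By the martingale central limit theorem and the Cramér–Wold device, every subsequential limit is jointly normal. Distinct entries $A_{ij}$, $i\le j$, are uncorrelated, so the components of the limit are independent. ∎

### 6.12 Proof of Proposition 2

The nonzero eigenvalues of $\widehat\Sigma$ are those of $(H+W)/n$. Hence
$$
\frac{\widehat s}2=1+\frac{n\,p_1}{n-1},\qquad \widehat\varepsilon^{\,2}(\operatorname{tr}\widehat\Sigma)^2=p_2-\frac{p_1^2}{n-1}.
$$
Lemma 3(a) gives $\widehat s/2=1+O_p(\varepsilon/\sqrt n)$ and $\widehat\varepsilon=\varepsilon+O_p(\varepsilon/\sqrt n)$. Both assertions follow. ∎

### 6.13 Proof of Proposition 3

Here $\tau=o(1/d)$, $n\Delta^2=O(1/d)$ and $d\gamma_n\to\theta^3e^{-\theta}\Lambda$. This includes the case $\beta=\kappa=0$, for which the proof of Lemma 5(b) gives $\Delta=o(1/d)$. By Lemmas 1 and 3,
$$
d\,(T-a_0-a_3/d)=\theta^3e^{-\theta}\big(\tfrac12dp_1+\Lambda\big)+o_p(1).
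$$
The entries of $A$ are uncorrelated, so
$$
p_1=\langle A_{ii}\rangle-\langle A_{ij}\rangle=\langle A_{ii}\rangle+O_2(\varepsilon/n).
$$
The central limit theorem for the $nd$ squared coordinates gives $dp_1\xrightarrow{\mathcal D}N(0,(2+\kappa)/y)$.

Thus $\frac12dp_1+\Lambda$ tends to $N(\Lambda,(2+\kappa)/(4y))$ under $P$, and the corresponding limit under $N$ is $N(0,1/(2y))$. The constants $a_0$ and $a_3$ are the same in both cases, which gives (8). ∎
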